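# Phase Transitions Created by Wavelet Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wavelet conditional renormalization group samples a field from coarse to fine scales. It relies on wavelet coefficients relaxing quickly once a typical coarse field is fixed. We ask whether this conditioning can create a slowing down that the field did not have. It can, for every Daubechies wavelet except the Haar wavelet. In each dimension $d\ge2$, we construct a white noise whose wavelet conditional probability has long-range order. Its relaxation time is exponential in the side $L$ of the system, for all but an exponentially rare set of coarse fields. The same bounded local potential has this effect on any field blurred by a suitable, arbitrarily small noise, and changes none of the moments of the blurred field. For $d\ge3$, we obtain an exponential slowing down for an open set of bounded modifications of the $\varphi^4$ potential, over any prescribed bounded range of inverse temperatures. The proofs show that a linear wavelet filter can reveal the bond or plaquette products of hidden spins while concealing their global state.

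## I. INTRODUCTION

Multiscale sampling rests on the expectation that a field becomes easy to sample once its large scales are fixed. The Wavelet Conditional Renormalization Group (WC-RG) of Marchand, Ozawa, Biroli and Mallat [1] turns this expectation into an algorithm. An orthogonal transform splits the field into a coarse field and a wavelet field. The second is then drawn by local Monte Carlo updates while the first is frozen.

Ref. [1] proves that wavelet fields have well-conditioned covariances for power-law spectra, and notes that fast mixing requires more. Relaxation times of order one have been measured in the critical $\varphi^4$ model [1,3] and in a frustrated variant [4]. Fast sampling has been proved when the conditional energy is strongly convex and smooth [2].

These works ask whether conditioning removes a slowing down. We ask the reverse: *can conditioning on a typical coarse field create a phase transition, even in a field with independent sites?* For every Daubechies wavelet other than Haar's, including the one used in Ref. [1], the answer is yes, in two ways.

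- For $d\ge2$, the conditional probability of a white noise can have Ising long-range order (Theorem IV.1). Local wavelet updates then need a time $e^{cL}$, although the field itself is sampled in one sweep.
- For $d\ge3$, a bounded change of the $\varphi^4$ potential produces the same slowing down through a hidden gauge field (Theorem IV.2). The effect survives small changes of the potential.

Conditioning on specially chosen block spins has long been known to produce phase transitions [5], even above the critical temperature [6]. Those block configurations are exceptional. For typical observations, transitions are known when one observes noisy products of neighboring spins, as on the Nishimori line [7,8]. The closest work is that of Nahum and Jacobsen [9], who treat block spins as observations and argue nonrigorously that block-spin rules can undergo such a transition. A wavelet filter, however, is linear, noiseless, orthogonal and fixed in advance. To our knowledge, no such map was known to create order from independent variables for typical coarse fields.

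### A. A Brief Introduction to the Construction

We attach a hidden spin to each site and let it modulate rapid oscillations of the density of the field at that site. The frequencies are read from the columns of the wavelet filter. A product of oscillations at several sites is visible in the coarse field only if their frequencies form a vector in the range of the transposed filter. We arrange that one such vector exists, and that it reveals a product of hidden spins.

The main difficulty is to show that no other arrangement of the same frequencies reveals too much. We prove that any such arrangement is locally affine on sublattices, which forces the hidden spins to occur in invariant combinations. This step fails for the Haar filter.

Several tools are borrowed. The oscillating factors are Riesz products, and changing a density by oscillations while keeping its moments goes back to Stieltjes. Compactly supported characteristic functions were used in Ref. [10] to make a sum reveal the parity of two bits and neither bit. Our topological arguments follow the theory of error correction [11], including the deformation of a logical operator around erased sites [12]. Slow mixing of $\mathbb Z_2$ gauge theory and its stability are studied in Refs. [13,14]. We also use auxiliary variables of Edwards–Sokal type [15].

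Section II defines slow wavelet fields and states the rigidity property of the filters. Section III builds the potentials, Sec. IV gives the two theorems, and Sec. V discusses their scope. The proofs are in the appendices.

## II. WAVELET CONDITIONAL PROBABILITIES

This section fixes notation and isolates the property of Daubechies filters on which the construction depends.

### A. Wavelet Transform

Fields $\varphi$ are defined on $\Lambda=(\mathbb Z/L\mathbb Z)^d$, with $L=2^J$ large, and are extended periodically to $\mathbb Z^d$. Distances use the maximum norm, and $e_1,\dots,e_d$ are the unit vectors.

Let $g_0,\dots,g_{2q-1}$ be the standard, extremal-phase Daubechies filter with $q$ vanishing moments [16], and let $h_j=(-1)^jg_{2q-1-j}$. The Haar filter has $q=1$, and Ref. [1] uses $q=4$. The coarse field is

$$\varphi_1(n)=(G\varphi)(n)=\sum_{y\in\mathbb Z^d}w_y(n)\,\varphi(y),\qquad w_y(n)=\prod_{l=1}^d g_{y_l-2n_l}. \tag{1}$$

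The wavelet field $\overline\varphi_1=\overline G\varphi$ is obtained by replacing $g$ with $h$ in a nonempty set of coordinates. The map $(G,\overline G)$ is orthogonal. We omit the normalization factor of Ref. [1], which only changes constants.

For a law $p_0$ of $\varphi$, we study the last step of WC-RG, which samples $\overline p_1(\overline\varphi_1|\varphi_1)$. We identify this with the law of $\varphi$ given $\varphi_1$.

### B. Slow Wavelet Fields

**Definition II.1.** A family of laws $p_0$, indexed by $L$, has a *slow wavelet field* if the following holds for some $c>0$ and all large $L$. For every $\varphi_1$ outside a set of probability at most $e^{-cL}$, there are two sets $\Omega_\pm$ of fields with this coarse field such that:

1. $\mathbb P(\Omega_\pm|\varphi_1)\ge\frac12-e^{-cL}$;
2. if $\varphi\in\Omega_+$ and $\varphi'\in\Omega_-$, then $|\varphi(x)-\varphi'(x)|>c$ at more than $cL$ sites.

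Consider any Markov chain that preserves $\overline p_1(\cdot|\varphi_1)$ and changes at most $cL/(2q)^d$ wavelet coefficients per step. It cannot jump from $\Omega_+$ to $\Omega_-$. In equilibrium, it lies outside their union with probability at most $2e^{-cL}$ at each step. Its mixing time is therefore at least of order $e^{cL}$.

Langevin dynamics is also slow. The test function $\min\{1,\operatorname{dist}(\varphi,\Omega_+)/c\}$ shows that the Poincaré constant of $\overline p_1(\cdot|\varphi_1)$ is at least $c^2e^{cL}/10$. Its log-Sobolev constant is thus exponentially large as well.

### C. Rigidity of the Filter Columns

Every $u$ in the range of $G^T$ satisfies the *relations*

$$\sum_{j=0}^{2q-1}h_j\,u(x+je_l)=0\qquad(1\le l\le d,\ x_l\text{ even}). \tag{2}$$

By orthogonality, each of these linear forms is a combination of the rows of $\overline G$ whose supports meet its own. A given relation therefore holds as soon as $\overline Gu$ vanishes on those rows.

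We also apply Eq. (2) to vector-valued $u$. The map $y\mapsto w_y$ is one solution. The next result constrains all solutions that take the same values, after a truncation.

**Proposition II.1.** *Let $q\ge2$. There are an even integer $T>0$, an integer $D\ge\max(T,2q)$ and a finite cube $B\subset\mathbb Z^d$, depending only on $d$ and $q$, with the following properties. Let $\widetilde w_y$ be the restriction of $w_y$ to $B$, and put*

$$W=\{0\}\cup\{\pm\widetilde w_y:y\in\mathbb Z^d\},\qquad Y=\{0,T\}^d.$$

*For $y\in Y$, the vector $\widetilde w_y$ is nonzero and differs from $\pm\widetilde w_{y'}$ for all $y'\ne y$. Given $u:\Lambda\to W$, say that $x$ has type $y\in Y$ if $u(x)=\pm\widetilde w_y$. For $L$ large:*

*(i) Suppose that $x$ has a type and that the relations hold within distance $D$ of $x$. Then, within distance $D$ of $x$, either the type of $x$ occurs a second time or every type occurs.*

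*(ii) If all relations hold, the parity of the number of sites of type $y$ does not depend on $y\in Y$.*

The proof is in App. A. Note that $W$ is finite.

## III. LOCAL POTENTIALS WITH HIDDEN SPINS

We now build a local potential that makes prescribed products of hidden spins readable from the coarse field. Throughout, $q\ge2$.

### A. Riesz Products

Hidden spins $a_x$ take values in a finite set $\mathcal A$. A *probe* is a family $f=(f_y)_{y\in Y}$ of functions from $\mathcal A$ to $\{0,\pm1\}$. Its value at $x$ is $\prod_{y\in Y}f_y(a_{x+y})$. Fix a finite set $\mathcal F$ of probes whose components separate the points of $\mathcal A$. Take $K$ copies of each probe, and index all copies by $\kappa$.

Choose real numbers $\alpha_\kappa(n)$, $n\in B$, that are linearly independent over the countable field $\mathbb Q(g_0,\dots,g_{2q-1})$. For $w\in W$, put $\omega_\kappa(w)=\sum_n\alpha_\kappa(n)w(n)$. Let $\epsilon=1/(2|W|)$. If $\kappa$ is a copy of $f$, define

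$$m_\kappa(w,a)=\begin{cases}1&\text{if }w=0,\\ \epsilon f_y(a)&\text{if }w=\pm\widetilde w_y,\ y\in Y,\\ \epsilon&\text{otherwise.}\end{cases}$$

For a large frequency scale $\lambda$, set

$$R_a(t)=\prod_\kappa\sum_{w\in W}m_\kappa(w,a)\,e^{\mathrm i\lambda\omega_\kappa(w)t},\qquad v_0(t)=-\log\frac1{|\mathcal A|}\sum_{a\in\mathcal A}R_a(t). \tag{3}$$

Each factor is real, even and between $1/2$ and $3/2$. Thus $v_0$ is smooth and even, with a bound independent of $\lambda$.

Given a density $p$, the law $p_0\propto p\,e^{-\sum_xv_0(\varphi(x))}$ is the marginal of the joint law

$$\mathbb P(a,d\varphi)\propto p(\varphi)\prod_xR_{a_x}(\varphi(x))\,d\varphi. \tag{4}$$

Expanding the product gives

$$\prod_xR_{a_x}(\varphi(x))=\sum_{\mathbf u}m(\mathbf u,a)\,e^{\mathrm i\lambda\langle\xi_{\mathbf u},\varphi\rangle}. \tag{5}$$

Here $\mathbf u=(u_\kappa)$ runs over families of maps $u_\kappa:\Lambda\to W$, and

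$$m(\mathbf u,a)=\prod_{\kappa,x}m_\kappa(u_\kappa(x),a_x),\qquad \xi_{\mathbf u}(x)=\sum_\kappa\omega_\kappa(u_\kappa(x)).$$

We will use two facts, the first of which follows from linear independence.

**(F1)** The number $\xi_{\mathbf u}(x)$ determines all the $u_\kappa(x)$. Moreover, $\xi_{\mathbf u}$ satisfies a given relation (2) if and only if every $u_\kappa$ does.

**(F2)** The nonzero entries of the vectors $\overline G\xi_{\mathbf u}$ belong to a finite set $\mathcal N$, independent of $L$ and $\lambda$.

### B. Reading the Hidden Spins

Let $S=\{y:\widetilde w_y\ne0\}$. For $x\in2\Lambda$ and $y\in Y$, define the following sums over the copies $\kappa$ of $f$:

$$X_{f,x}=\frac1{K\epsilon^{|S|}}\sum_\kappa\cos\Big(\lambda\sum_{n\in B}\alpha_\kappa(n)\,\varphi_1(x/2+n)\Big),\qquad X'_{f,y}(t)=\frac1{K\epsilon}\sum_\kappa\cos\big(\lambda\omega_\kappa(\widetilde w_y)t\big).$$

The first estimates the value of a probe from the coarse field. The second estimates $f_y(a_x)$ from $t=\varphi(x)$. Their squared error near $x$ is

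$$Z_x=\sum_f\Big(X_{f,x}-\prod_{y\in Y}f_y(a_{x+y})\Big)^2+\sum_f\sum_{y,y'\in Y}\Big(X'_{f,y}(\varphi(x+y'))-f_y(a_{x+y'})\Big)^2.$$

By Eq. (1), the argument of the cosine in $X_{f,x}$ equals $\lambda\sum_{y\in S}\omega_\kappa(\widetilde w_y)\varphi(x+y)$. Hence $Z_x$ depends only on the sites of $x+S$.

Let $\mathcal M$ denote the constant term of a trigonometric polynomial in $\varphi$. For fixed $a$, weighting $\mathcal M$ by $\prod_{y\in S}R_{a_{x+y}}(\varphi(x+y))$ gives a positive normalized mean. By (F1), both estimators are unbiased for this mean, and cosines with different $\kappa$ are uncorrelated. Therefore

$$\mathcal M\Big[Z_x\prod_{y\in S}R_{a_{x+y}}(\varphi(x+y))\Big]\le\frac{C_0}K,\qquad C_0=|\mathcal F|(1+4^d)\epsilon^{-2|S|}. \tag{6}$$

Let $\widehat a(t)$ be the element of $\mathcal A$ whose values $f_y$ are the integers nearest to the $X'_{f,y}(t)$, or a fixed element if there is none. Call $x$ *faulty* if $Z_x\ge1/16$.

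If $x$ is not faulty, rounding $X_{f,x}$ gives the value of each probe. Also, $\widehat a(t)=a_{x+y}$ whenever $y\in Y$ and $|t-\varphi(x+y)|\le c_1$. Here $c_1>0$ depends only on the Lipschitz constants of the $X'_{f,y}$.

### C. Ising and Gauge Variables

The set $\mathbb T=T\Lambda$, with edges $\{x,x+Te_l\}$, is a discrete torus of side $L'=L/\gcd(L,T)$. A $k$-cochain $z$ assigns a sign to each $k$-cell of $\mathbb T$. Its coboundary $dz$ assigns to each $(k+1)$-cell the product of the signs of its faces. We call $z$ closed if $dz\equiv1$. We use two choices of hidden spins, each defining a $k$-cochain $\sigma_a$.

*Ising variables ($k=0$).* Take $\mathcal A=\{\pm1\}$ and $\sigma_a(x)=a_x$. For each $l$ there is one probe, with $f_0(a)=f_{Te_l}(a)=a$ and all other components equal to $1$.

*Gauge variables ($k=1$).* A spin is a pair $a=(\ell,b)$. It consists of a label $\ell\in\{1,\dots,N\}$ and signs $b\in\{\pm1\}^N$ with $b(1)=1$. For any two sites, put

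$$\sigma_a(x,x')=b_x(\ell_{x'})\,b_{x'}(\ell_x).$$

There is one probe for each square face $(y_1,\dots,y_4)$ of $Y$ containing $0$, listed cyclically, and each quadruple of labels $(\ell_1,\dots,\ell_4)$. It is given by

$$f_{y_j}(\ell,b)=\mathbf 1_{\ell=\ell_j}\,b(\ell_{j-1})\,b(\ell_{j+1}), \tag{7}$$

with indices modulo $4$ and all other components equal to $1$. Since $b(1)=1$, these functions separate points.

In both cases, $d\sigma_a$ on any cell is a sum of values of probes. Call a cochain a *twist* if $k=0$ and it equals $-1$ everywhere, or if $k=1$ and it is closed with product $-1$ along the lines of $\mathbb T$ parallel to $e_1$. Call a random set *$\eta$-sparse* if it contains each fixed set $\Sigma$ with probability at most $\eta^{|\Sigma|}$.

**Proposition III.1.** *Let $d\ge k+2$. There is $\eta_0=\eta_0(d)>0$ such that $p_0$ has a slow wavelet field whenever the following hold for some $c_2>0$ and all large $L$.*

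**(H1)** *The faulty sites of $\mathbb T$ form an $\eta_0$-sparse set.*

**(H2)** *One can construct $a'$ jointly with $(a,\varphi)$ so that $(a',\varphi_1)$ has the law of $(a,\varphi_1)$, and $\sigma_a\sigma_{a'}$ is a twist with probability at least $1-e^{-c_2L}$.*

The proof is in App. B. The first condition makes the coarse field determine $d\sigma_a$ up to rare errors, which creates a barrier between two sectors. The second gives these sectors nearly equal weights.

## IV. SLOWING DOWN CREATED BY CONDITIONING

We now state the main results. They are proved in App. C by checking (H1) and (H2).

### A. Long-Range Order in Dimension $d\ge2$

**Theorem IV.1.** *Let $d\ge2$ and $q\ge2$. There are a bounded, smooth, even potential $v_0$ and a function $s:\mathbb R\to\{\pm1\}$ with the following property. For each large $L$, let $p$ be any probability density on $\mathbb R^\Lambda$ whose Fourier transform vanishes outside $[-1,1]^\Lambda$, and put*

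$$p_0(\varphi)=p(\varphi)\,e^{-\sum_xv_0(\varphi(x))}.$$

*Then:*

*(a) $p_0$ is a probability density, with the same moments as $p$ at every order where these are finite;*

*(b) $p_0$ has a slow wavelet field, with constants depending only on $d$ and $q$;*

*(c) for all $x,x'\in T\Lambda$,*

$$\mathbb E\,\Big|\operatorname{Cov}\big(s(\varphi(x)),s(\varphi(x'))\,\big|\,\varphi_1\big)\Big|\ge0.9 .$$

To obtain a white noise, fix $0<\theta<\theta'<1$. There is a nonzero real even function supported in $[-\frac12,\frac12]$ whose Fourier transform is $O(e^{-|t|^{\theta'}})$ [17]. Square this transform, convolve it with $e^{-|t|^\theta}$ and normalize. The resulting density $\rho$ is comparable to $e^{-|t|^\theta}$, and its Fourier transform is supported in $[-1,1]$.

For $p=\prod_x\rho(\varphi(x))$, the sites of $p_0$ are independent and identically distributed, with all moments finite. The covariance of the wavelet field is a multiple of the identity. Nevertheless, its conditional correlations do not decay.

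More generally, add $\varepsilon$ times an independent noise with site density $\rho$ to an arbitrary field, such as the critical $\varphi^4$ field. After a rescaling, the sum satisfies the hypothesis for every $\varepsilon>0$. By (a), no condition on polynomial correlation functions that holds for one such law can guarantee fast conditional mixing.

**Corollary IV.1.** *Let $d\ge2$. A white noise with a slow wavelet field exists if and only if $q\ge2$.*

Indeed, for the Haar filter the blocks of a white noise remain independent given $\varphi_1$. Resampling them one at a time gives an independent sample in $(L/2)^d$ steps, which is incompatible with Definition II.1.

### B. The $\varphi^4$ Model in Dimension $d\ge3$

The preceding white noise has stretched-exponential tails and an exact hidden symmetry. Gauge variables remove both requirements. Consider the energy used in Ref. [1],

$$E_\beta(\varphi)=\frac\beta2\sum_{x,l}\big(\varphi(x+e_l)-\varphi(x)\big)^2+\sum_x\big(\varphi(x)^4-(1+2\beta)\varphi(x)^2\big).$$

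**Theorem IV.2.** *Let $d\ge3$, $q\ge2$ and $\beta_0>0$. There are a bounded, smooth, even potential $v_0$ and $c_0>0$ such that*

$$p_0(\varphi)\propto\exp\Big(-E_\beta(\varphi)-\sum_xv(\varphi(x))\Big)$$

*has a slow wavelet field for every $\beta\in[0,\beta_0]$ and every measurable $v$ with $\sup|v-v_0|\le c_0$. The constants are uniform in $\beta$ and $v$.*

At $\beta=0$ the sites are independent, and their potential is a bounded perturbation of a strongly convex function. The Bakry–Émery and Holley–Stroock criteria, with tensorization [18], then bound the log-Sobolev constant of $p_0$ uniformly in $L$. They do the same for all its Haar conditional probabilities. For the Daubechies conditional probability, this constant is typically exponential in $L$.

## V. CONCLUSIONS AND DISCUSSIONS

Locality, stationarity and a perfectly conditioned covariance do not make a wavelet field fast. The overlap between Daubechies filters, which improves their frequency localization, also allows conditioning to couple independent sites into an ordered phase. A general mixing theorem for WC-RG must therefore restrict the local potential further.

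Our potentials oscillate rapidly, and the constants in the proofs are enormous. The results concern the finest scale, which is enough to slow the whole cascade. They make no claim about the unmodified $\varphi^4$ model and do not conflict with the simulations of Refs. [1,3,4].

We leave open whether a two-dimensional white noise with exponential tails can have a slow wavelet field. The exact symmetry used here cannot provide one. It makes $\varphi_1(0)$ independent of $a_0$, which forces the two characteristic functions of $\varphi(0)$ given $a_0=\pm1$ to agree near zero. With exponential tails, the two laws would then coincide.

## APPENDIX A: PROOF OF PROPOSITION II.1

We first show that the relations determine certain finitely valued sequences from a single window. We then deduce periodicity, and finally the affine structure of solutions.

### 1. Separating sets

**Lemma A.1.** *The ratio $r=g_1/g_0$ is irrational for $q=2,3$, and $r>2$ for $q\ge3$.*

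*Proof.* The closed forms of the filters give $r=\sqrt3$ for $q=2$. For $q=3$ they give

$$r=\frac{5+\sqrt{10}+3\varsigma}{1+\sqrt{10}+\varsigma}=2.42\ldots,\qquad\varsigma=\sqrt{5+2\sqrt{10}}.$$

Since $\varsigma^2$ has negative norm in $\mathbb Q(\sqrt{10})$, the numbers $1,\sqrt{10},\varsigma$ are rationally independent. Thus $r$ is irrational.

For general $q$, the polynomial $g(z)=\sum_jg_jz^j$ has no zero in the open unit disk. It satisfies [16]

$$|g(e^{\mathrm i\omega})|^2=2(1-\Pi_q(\omega)),\qquad\Pi_q(\omega)=\frac{\int_0^\omega\sin^{2q-1}t\,dt}{\int_0^\pi\sin^{2q-1}t\,dt}.$$

The coefficient of $z$ in $\log g(z)$ is $r$, so

$$r=\frac1\pi\int_0^\pi\log|g(e^{\mathrm i\omega})|^2\cos\omega\,d\omega=\frac1\pi\int_0^{\pi/2}\log\frac{1-\Pi_q(\omega)}{\Pi_q(\omega)}\cos\omega\,d\omega.$$

The sine increases on $[0,\pi/2]$, so $\Pi_q(\omega)$ decreases with $q$ on this interval. Hence $r$ increases with $q$. ∎

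Call a finite symmetric set $V$ of vectors *separating* if $(w,w')\mapsto w+rw'$ is injective on $V\times V$. By Lemma A.1, the set $\{0,\pm1\}$ is separating.

A polynomial $P$ of degree less than $q$ satisfies $\overline GP=0$ on $\mathbb Z^d$, hence $P=G^TGP$. There is thus a linear form $\mathcal L_P$ on finitely supported vectors with

$$\mathcal L_P(w_y)=P(y)\quad\text{for all }y. \tag{A1}$$

Taking $P$ affine shows that the vectors $\pm w_y$ are nonzero and distinct.

Let $w_y^M$ be the periodization of $w_y$ modulo $M$. It depends only on $y$ modulo $2M$.

**Lemma A.2.** *If $M\ge4q$, the vectors $\pm w_y^M$, $y\in(\mathbb Z/2M\mathbb Z)^d$, are nonzero and distinct. Together with $0$, they form a separating set $V_M$.*

*Proof.* Suppose that $\sum_y(\mu(y)+r\nu(y))w_y^M=0$, where $\mu,\nu$ are integer-valued with $\ell^1$ norms at most $2$. All the assertions follow if we show that $\mu=\nu=0$.

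At most four points $y$ occur. In each coordinate they leave a cyclic gap of length at least $M/2\ge2q$. Cut at these gaps to lift the points to $\mathbb Z^d$. Reduction modulo $M$ is injective on the union of the supports of the lifted $w_y$, so the identity holds before periodization. By Eq. (A1),

$$\sum_y(\mu(y)+r\nu(y))P(y)=0\qquad(\deg P<q).$$

If $q\ge4$, interpolation at four points gives $\mu+r\nu=0$, and $r>2$ forces $\mu=\nu=0$. If $q=2,3$, irrationality shows that $\mu$ and $\nu$ each have zero mass and zero first moments. An integer measure of norm at most $2$ with these properties vanishes. ∎

**Lemma A.3.** *Let $V$ be separating, with $|V|\ge3$. Put $N_V=|V|^{2q-2}$ and $\tau=\tau(V)=2\,(N_V!)$. If $u:[x-2\tau,x+2\tau]\cap\mathbb Z\to V$ satisfies the one-dimensional relations contained in this interval, then $u(x\pm\tau)=u(x)$.*

*Proof.* Orthogonality gives $g_0g_{2q-2}+g_1g_{2q-1}=0$. Thus $h_1=rh_0$ and $h_{2q-2}=-rh_{2q-1}$, with $h_0h_{2q-1}\ne0$. Since $V$ is separating, the first two values in a relation are determined by the others, and so are the last two.

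The window $(u(2n),\dots,u(2n+2q-3))$ therefore determines both the next window and the previous one. The interval contains more than $N_V$ consecutive windows, so two of them at distance at most $N_V$ agree. Propagating in both directions shows that the sequence of windows has a period dividing $N_V!$. ∎

### 2. Affine structure

Let $B=[-b_0,b_0]^d\cap\mathbb Z^d$ with $b_0\ge4q$. The constants below do not depend on $b_0$, which is chosen last.

The supports of $w_y$ and $w_{y'}$ are disjoint unless $|y-y'|<2q$. If $|y|\le b_0$, then $w_y$ and all columns whose supports meet its own are unaffected by the truncation. In that case $\widetilde w_{y'}=\pm\widetilde w_y$ implies $y'=y$.

Extend $u$ periodically. Where $u(x)\ne0$, choose $\pi(x)$ with $u(x)=\pm\widetilde w_{\pi(x)}$. Call $x$ *$\delta$-deep* if $u(x)\ne0$, $|\pi(x)|\le b_0-\delta$, and the relations contained in the cube of radius $\delta$ about $x$ hold.

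*Step 1: isolating nearby columns.* Let $Q$ be the cube of radius $\varrho$ about $x$. Put $C(\varrho)=2q(2\varrho+1)^d$, and suppose that $x$ is $C(\varrho)$-deep. Join two sites of $Q$ where $u\neq0$ if their values of $\pi$ are at distance less than $2q$. Let $Q'$ be the component of $x$.

On $Q'$ we have $|\pi-\pi(x)|\le C(\varrho)$, so the values of $u$ there are untruncated columns. Their supports are disjoint from those of the values on $Q\setminus Q'$. Hence $u\mathbf 1_{Q'}$ satisfies every relation contained in $Q$.

*Step 2: bounded increments.* Put $\tau_1=\tau(\{0,\pm1\})$ and take $\varrho=2\tau_1$. The function $\mathcal L_1(u\mathbf 1_{Q'})$ takes values in $\{0,\pm1\}$ and has support $Q'$. Lemma A.3, applied on the coordinate lines through $x$, gives $x\pm\tau_1e_l\in Q'$. Thus

$$|\pi(x\pm\tau_1e_l)-\pi(x)|\le C_1:=C(2\tau_1). \tag{A2}$$

In particular, if $x$ is $\delta$-deep and $\delta\ge C_1$, then $x\pm\tau_1e_l$ is $(\delta-C_1)$-deep.

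*Step 3: periodic increments.* Put $M=2C_1$ and $\tau=\tau(V_M)$, which is a multiple of $\tau_1$. Take $\varrho=2\tau$ and periodize the values of $u\mathbf 1_{Q'}$. For sufficiently deep $x$, Lemmas A.2 and A.3 give

$$\pi(x\pm\tau e_{l'})\equiv\pi(x)\pmod{2M}.$$

Apply this also at $x+\tau_1e_l$. The increment $\pi(x+\tau_1e_l)-\pi(x)$ is then unchanged modulo $2M$ when $x$ is shifted by $\pm\tau e_{l'}$. By Eq. (A2), it is unchanged exactly.

Let $A(x)$ be the matrix with columns $\pi(x+\tau e_l)-\pi(x)$. Summing increments shows that its entries are bounded by $\tau C_1$ and that $A(x\pm\tau e_{l'})=A(x)$, for sufficiently deep $x$. By induction, for every $n_*$ there is $\delta(n_*)$ such that every $\delta(n_*)$-deep site satisfies $u(x+\tau n)\ne0$ and

$$\pi(x+\tau n)=\pi(x)+A(x)n,\qquad A(x+\tau n)=A(x)\qquad(|n|\le n_*). \tag{A3}$$

*Step 4: choice of constants.* There are finitely many integer matrices $A$ with entries bounded by $\tau C_1$. Let $T$ be a positive even common multiple of their nonzero determinants. For each singular $A$, choose a nonzero integer vector $n_A$ in its kernel. For invertible $A$ and $y,y'\in Y$, the vector $A^{-1}(y'-y)$ is integral.

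Let $n_*$ bound all these vectors. Set $D=\max\{\delta(n_*),\tau n_*,T,2q\}$ and $b_0=D+T+4q$, and assume $L>2D$. A site as in (i) is then $D$-deep. If $A(x)$ is singular, Eq. (A3) repeats its type at $x+\tau n_{A(x)}$. If $A(x)$ is invertible, it produces every type within distance $D$. This proves (i).

For (ii), consider the sites of type $y$ with a given matrix $A$. If $A$ is invertible, translation by $\tau A^{-1}(y'-y)$ maps them bijectively onto the sites of type $y'$ with that matrix. If $A$ is singular, they form a set invariant under translation by $\tau n_A$. This nonzero element of $\Lambda$ has even order because $L=2^J$, so the set has even cardinality. Summing over $A$ proves (ii). ∎

## APPENDIX B: PROOF OF PROPOSITION III.1

We define a relative sector for two fields with the same coarse field. We then show that it cannot be changed locally.

### 1. Thin sets

Measure distances in $\mathbb T$ in units of its edges, and call two points adjacent if their distance is one. Put $n_0=\lfloor L'/10\rfloor$. A subset of $\mathbb T$ is *thin* if it occupies at most a quarter of every connected set of $n_0$ points. It is *scattered* if all its components have fewer than $n_0$ points.

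A union of three thin sets is scattered. So is the union of a thin set with at most $n_0/2$ further points.

A graph of degree at most $\Delta$ has at most $(e\Delta)^n$ connected sets of $n$ vertices through a given vertex. An $\eta_0$-sparse set therefore fails to be thin with probability at most

$$L^d\big(2e\,3^d\eta_0^{1/4}\big)^{n_0}. \tag{B1}$$

Choose $\eta_0$ so that the quantity in parentheses is at most $1/2$.

### 2. The class of a cochain

Each cell has a base point $x$, its lowest corner, and all its corners lie in $x+Y$. Let $z$ be a $k$-cochain. Suppose that all cells where $dz=-1$ are based in a scattered set $\mathcal D$.

Define a function $H$ on a torus of dimension $d-k$. For $k=0$, put $H=z$. For $k=1$, let $H$ be the product of $z$ along each line parallel to $e_1$.

For a component $\Gamma$ of $\mathcal D$, restrict $dz$ to the cells based in $\Gamma$ and extend it by $1$. This cochain is closed, because the faces of a $(k+2)$-cell have equal or adjacent base points. If $k=1$, project it by multiplying its values along each strip parallel to $e_1$. In either case we obtain a closed $1$-cochain in dimension $d-k$. It is supported in the smallest box containing the projection of $\Gamma+Y$, whose sides are at most $|\Gamma|$.

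Since $d-k\ge2$, the complement of this box is connected and contains a closed coordinate line in every direction. The $1$-cochain is therefore $dH_\Gamma$ for a unique function $H_\Gamma$ equal to $1$ outside the box. As $dH=\prod_\Gamma dH_\Gamma$, the function

$$[z]=H\prod_\Gamma H_\Gamma \tag{B2}$$

is a constant sign.

By uniqueness, merging components multiplies their functions $H_\Gamma$, so $[z]$ does not depend on $\mathcal D$. For the same reason, $[zz']=[z][z']$ whenever one scattered set serves for both cochains. A twist has class $-1$, and a cochain equal to $-1$ on a single cell has class $1$. Multiplying cochains of the latter kind gives the following rule.

**(B3)** If the $(k+1)$-cells having a face where $z=-1$ are based in a scattered set, then $[z]=1$.

### 3. The two sectors

Let $\widehat\sigma(\varphi)$ be the cochain $\sigma$ computed from the spins $\widehat a(\varphi(x))$. Rounding the $X_{f,x}$ gives a $(k+1)$-cochain $F(\varphi_1)$ that agrees with $d\sigma_a$ on cells based at nonfaulty sites.

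Let $\mathcal D(\varphi)$ be the set of $x\in\mathbb T$ for which at least one of the following holds:

- $d\widehat\sigma(\varphi)\ne F(\varphi_1)$ on some cell based at $x$;
- $\widehat a$ is not constant within distance $c_1$ of $\varphi(x+y)$, for some $y\in Y$.

All points of $\mathcal D(\varphi)$ are faulty.

Fix $\varphi_1$, and consider the fields with this coarse field for which $\mathcal D(\varphi)$ is thin. For any two of them, $[\widehat\sigma(\varphi)\widehat\sigma(\varphi')]$ is defined. For any three, the three signs multiply to $1$. These fields therefore split into two sets $\Omega_\pm$, with sign $-1$ exactly for pairs from opposite sets.

Suppose that two such fields differ by at most $c_1$ outside a set $\Sigma$ with $2^d|\Sigma|\le n_0/2$. A $(k+1)$-cell with a face on which their cochains differ has a corner where their estimated spins differ. Its base point lies in $\mathcal D(\varphi)\cup(\Sigma-Y)$, whose intersection with $\mathbb T$ is scattered. By (B3), the two fields belong to the same sector. This proves condition 2 of Definition II.1.

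Now take $a'$ from (H2), and draw $\varphi'$ from the conditional law of the field given $(a',\varphi_1)$. Then $(a',\varphi')$ has the law of $(a,\varphi)$, and the two fields have the same coarse field. Except with exponentially small probability, both faulty sets are thin and $\sigma_a\sigma_{a'}$ is a twist.

On that event, (B3) applied with the union of the faulty sets gives $[\widehat\sigma(\varphi)\widehat\sigma(\varphi')\sigma_a\sigma_{a'}]=1$. The two fields thus lie in opposite sectors. If $\varepsilon(\varphi_1)$ is the conditional probability that the event fails, then

$$2\,\mathbb P(\Omega_\pm|\varphi_1)\ge1-\varepsilon(\varphi_1).$$

Markov's inequality for $\varepsilon(\varphi_1)$ gives condition 1. ∎

## APPENDIX C: PROOFS OF THE THEOREMS

We use three elementary properties of sparse sets. In each, the new sparsity parameter tends to zero with the old one.

- It suffices to test sets $\Sigma$ whose points are more than a fixed distance apart, since every set contains such a subset of proportional size.
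- A neighborhood of fixed radius of a sparse set is sparse, by the previous property and a union bound.
- A union of two $\eta$-sparse sets is $2\sqrt\eta$-sparse, since one of them must contain half of $\Sigma$.

### 1. Proof of Theorem IV.1

Use Ising variables. We choose $K$ large, and then $\lambda$ large, both independently of $L$ and $p$.

*Moments and faults.* If a frequency vector has a coordinate of modulus greater than $1$, the corresponding exponential integrates to zero against $p$. Let $\Sigma\subset\mathbb T$ be such that the sets $x+S$, $x\in\Sigma$, are disjoint. Consider

$$\prod_{x\in\Sigma}Z_x\prod_{x\in\Lambda}R_{a_x}(\varphi(x)).$$

The coordinates of its frequencies belong to $\lambda$ times a finite set independent of $L$ and $\Sigma$. For large $\lambda$, its integral against $p$ therefore equals its constant term, which factorizes over disjoint sets of sites.

Taking $\Sigma$ empty shows that $p_0$ has mass one and that $a$ is uniform. For general $\Sigma$, Eq. (6) shows that all its sites are faulty with probability at most $(16C_0/K)^{|\Sigma|}$. The faulty set is thus $\eta$-sparse, with $\eta\to0$ as $K\to\infty$. This gives (H1).

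Once all nonzero $\lambda|\xi_{\mathbf u}(x)|$ exceed $2$, Eq. (5) shows that $\widehat p_0=\widehat p$ near the origin. Since $p_0/p$ is bounded, (a) follows.

*Symmetry.* For $\xi$ in the range of $G^T$,

$$\mathbb E\big[e^{-\mathrm i\langle\xi,\varphi\rangle}\,\big|\,a\big]=\sum_{\mathbf u}m(\mathbf u,a)\,\widehat p(\xi-\lambda\xi_{\mathbf u}).$$

A nonzero term requires $|\xi-\lambda\xi_{\mathbf u}|\le1$. Since $\overline G\xi=0$, this implies $\lambda|\overline G\xi_{\mathbf u}|\le(2q)^d$. For large $\lambda$, (F2) forces $\overline G\xi_{\mathbf u}=0$. By (F1), every $u_\kappa$ then satisfies all relations.

Under $a\mapsto-a$, the factor of $m(\mathbf u,a)$ indexed by $\kappa$ changes sign once for each site of type $0$ or $Te_l$. Here $l$ is the direction of its probe. By Proposition II.1(ii), the number of such sites is even. The law of $(a,\varphi_1)$ is therefore invariant under $a\mapsto-a$. Hence (H2) holds with $a'=-a$, and (b) follows from Proposition III.1.

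*Long-range order.* Put $s=\widehat a$ and $s_x=s(\varphi(x))$. Take two copies of $(a,\varphi)$ that are independent given their common coarse field, and let $z(x)=s_xs'_x$.

Suppose that both faulty sets are thin. By Eq. (B2), $z(x)=[z]$ unless their union contains, for some $n\ge1$, a connected set of $n$ points within distance $n$ of $x$. That event has probability at most

$$\sum_{n\ge1}(2n+1)^d\big(2e\,3^d\sqrt\eta\big)^n.$$

For small $\eta$ and large $L$, it follows that

$$\mathbb E\big[\mathbb E(s_xs_{x'}|\varphi_1)^2\big]=\mathbb E[z(x)z(x')]\ge0.99.$$

The symmetry gives $\mathbb E(a_x|\varphi_1)=0$, so $\mathbb E|\mathbb E(s_x|\varphi_1)|\le2\eta$. The expectation in (c) is thus at least $0.99-2\eta\ge0.9$. ∎

### 2. Proof of Theorem IV.2

Use gauge variables, with $p\propto\exp(-E_\beta-\sum_x(v-v_0)(\varphi(x)))$ in Eq. (4).

Fix a small $\eta>0$. Below, "sparse" means sparse with a parameter that tends to zero with $\eta$, at a rate depending only on $d$ and $q$. Let $Q$ be a cube containing $S$ and $[-6D,6D]^d$. Choose $N\ge3|Q|/\eta$, and then $K\ge48C_0/\eta$. We next choose a cutoff $\Phi$, and finally $\lambda$ large and $c_0\le1$ small.

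*Step 1: large fields.* The law $p_0$ is a nearest-neighbor ferromagnet on an even torus, with the same single-site measure everywhere. It is reflection positive through bonds. The chessboard estimate [19] gives

$$\mathbb P\big(|\varphi|>\Phi\text{ on }\Sigma\big)\le\mathbb P\big(|\varphi|>\Phi\text{ on }\Lambda\big)^{|\Sigma|/|\Lambda|}.$$

The energy differs from $\sum_x\varphi(x)^4$ by at most $C\sum_x(1+\varphi(x)^2)$, with $C$ independent of $\lambda$, $L$ and $\beta\le\beta_0$. The right-hand side is therefore at most $(C'e^{-\Phi})^{|\Sigma|}$. Choose $\Phi$ so that $\{x:|\varphi(x)|>\Phi\}$ is $\eta$-sparse.

*Step 2: faults and repeated labels.* Condition on the field outside $x+Q$, and suppose that its boundary values are bounded by $\Phi$. For $v=v_0$, the law inside is proportional to a $\varphi^4$ density times $\prod R_{a_y}(\varphi(y))$. These $\varphi^4$ densities form a compact family in $L^1$. The Riemann–Lebesgue lemma therefore holds uniformly, and the integrals of our trigonometric polynomials converge to their constant terms as $\lambda\to\infty$.

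In this limit, the spins in $x+Q$ are independent and uniform. The label of $x$ is repeated within distance $6D$ with limiting probability at most $|Q|/N\le\eta/3$. For $x\in\mathbb T$, Eq. (6) bounds the upper limit of the probability of a fault by $16C_0/K\le\eta/3$. Replacing $v_0$ with $v$ multiplies probabilities by at most $e^{2c_0|Q|}$. Both conditional probabilities are thus at most $\eta$ for large $\lambda$ and small $c_0$.

Let $I_x$ indicate that some boundary value of $x+Q$ exceeds $\Phi$ in modulus. Well-separated cubes are independent given their exterior. For well-separated $\Sigma$, each of the two events therefore occurs at all points of $\Sigma$ with probability at most

$$\mathbb E\prod_{x\in\Sigma}(\eta+I_x)\le(C''\eta)^{|\Sigma|}, \tag{C1}$$

by Step 1, where $C''$ depends only on $Q$. Faulty sites and sites with a repeated label are thus sparse. In particular, (H1) holds.

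*Step 3: an exact representation.* Let $\chi$ be the convolution of the uniform densities on $[-\pi/(\lambda|\nu|),\pi/(\lambda|\nu|)]$, over $\nu\in\mathcal N$. Its support has length $O(1/\lambda)$, and

$$\int\chi(t)\,e^{\mathrm i\lambda\nu t}\,dt=0\qquad(\nu\in\mathcal N). \tag{C2}$$

Draw independent variables $U_i$ with density $\chi$, one for each row of $\overline G$, independently of $(a,\varphi)$. Put $\varphi^*=\varphi-\overline G^TU$, so that $G\varphi^*=\varphi_1$.

Write the energy of $p$ as $\sum_xE_x$, where $E_x$ depends on the field at $x$ and at the sites $x+e_l$. Let $E_x^*$ be $c_0$ plus the maximum of the polynomial part of $E_x(\varphi^*+\overline G^TU)$ over all possible $U$. This is a function of $\varphi^*$, and $E_x\le E_x^*$.

Declare each site *open*, independently given the other variables, with probability $1-e^{E_x-E_x^*}$. If $|\varphi|\le\Phi$ at $x$ and its neighbors, this probability is at most $O(1/\lambda)+2c_0\le\eta$. As in Eq. (C1), the open set is sparse.

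Let $\mathcal I$ consist of $\varphi^*$, the labels, the open set, and the $U_i$ whose rows have support within distance one of an open site. A closed site has weight $e^{-E_x}e^{E_x-E_x^*}=e^{-E_x^*}$. The weights of closed and open sites are thus both determined by $\mathcal I$.

Expand by Eq. (5) and integrate the remaining $U_i$. The conditional law of the signs $(b_x)$ given $\mathcal I$ is proportional to

$$\sum_{\mathbf u}\gamma_{\mathcal I}(\mathbf u)\,m(\mathbf u,a), \tag{C3}$$

where $\gamma_{\mathcal I}$ does not depend on the signs. By Eq. (C2), it vanishes unless $\overline G\xi_{\mathbf u}$ is zero on all the integrated rows. In every surviving term, each $u_\kappa$ therefore satisfies all relations at distance more than $2q$ from the open sites.

*Step 4: constructing a twist.* Call $x$ *clean* if, within distance $3D$ of $x$, no site is open and all labels are distinct. Call two distinct sites a *pair* if their distance is at most $2D$. Let $\mathcal B$ be the set of sites within distance $2D$ of a site that is not clean.

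The set $\mathcal B$ is sparse and determined by $\mathcal I$. Connect its points by pairs. For small $\eta$, counting connected sets shows that all its components have fewer than $L/(10D)$ sites, except with probability at most $e^{-c_2L}$. On the exceptional event, put $a'=a$.

Otherwise, lift each component to $\mathbb Z^d$ so as to preserve the shortest displacements between its points. Lift the remaining sites arbitrarily. For a pair $(x,x')$, the difference of the lifts is the shortest displacement plus $Ln$, for some $n\in\mathbb Z^d$. Put $z_0(x,x')=(-1)^{n_1}$.

Then $z_0=1$ on every pair containing a site that is not clean. The product of $z_0$ around a closed path is $-1$ exactly when the path winds an odd number of times in direction $e_1$.

For each pair with $z_0(x,x')=-1$, order its sites so that $\ell_x<\ell_{x'}$, and flip $b_x(\ell_{x'})$. This defines an involution $\Theta$, determined by $\mathcal I$, that never changes $b_x(1)$. Since labels near a clean site are distinct, a flipped sign enters $\sigma_a$ on exactly one pair. Hence

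$$\sigma_{\Theta a}(x,x')=z_0(x,x')\,\sigma_a(x,x')\quad\text{for every pair}. \tag{C4}$$

The edges of $\mathbb T$ are pairs, and $z_0$ is closed on $\mathbb T$. A line of $\mathbb T$ parallel to $e_1$ winds $T/\gcd(L,T)$ times around $\Lambda$. This number is odd when $L=2^J>T$. Thus $z_0$ is a twist.

*Step 5: invariance.* It remains to show that $\Theta$ preserves each surviving term of Eq. (C3). Fix $\kappa$, a copy of the probe (7), and call a site *marked* if its type under $u_\kappa$ is one of $y_1,\dots,y_4$.

The factor of $m(\mathbf u,a)$ indexed by $\kappa$ vanishes for both $a$ and $\Theta a$ unless every site of type $y_j$ has label $\ell_j$. Assume that this holds. The factor is then a constant times the product of $b_x(\ell_{j-1})b_x(\ell_{j+1})$ over marked sites, where $y_j$ is the type of $x$. Only clean sites are affected by $\Theta$.

Let $x$ be clean and marked. Each of the four types occurs at most once within distance $3D$ of $x$, because the labels there are distinct. The relations hold within distance $D$ of $x$. Proposition II.1(i) therefore gives sites $x_1,\dots,x_4$ of types $y_1,\dots,y_4$ within distance $D$ of $x$, one of which is $x$.

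If two such quadruples meet, both lie within distance $3D$ of the same clean site, so they coincide. The clean marked sites are thus covered by disjoint quadruples. Each quadruple contributes

$$\prod_{j=1}^4\sigma_a(x_j,x_{j+1}).$$

This loop does not wind around $\Lambda$, so Eq. (C4) leaves its product unchanged.

Consequently $\Theta$ preserves the law of $a$ given $\mathcal I$. Since $\mathcal I$ determines $\varphi_1$, (H2) holds with $a'=\Theta a$. Proposition III.1 completes the proof. ∎

## REFERENCES

[1] T. Marchand, M. Ozawa, G. Biroli, and S. Mallat, Wavelet conditional renormalization group, arXiv:2207.04941.

[2] F. Guth, E. Lempereur, J. Bruna, and S. Mallat, Conditionally strongly log-concave generative models, ICML (2023), arXiv:2306.00181.

[3] E. Lempereur and S. Mallat, Hierarchic flows to estimate and sample high-dimensional probabilities, arXiv:2405.03468.

[4] G. Bandini, G. Biroli, P. Charbonneau, and A. Gambassi, Overcoming critical slowing down in frustrated spin systems by learned multiscale sampling, arXiv:2608.31114.

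[5] A. C. D. van Enter, R. Fernández, and A. D. Sokal, Regularity properties and pathologies of position-space renormalization-group transformations, J. Stat. Phys. **72**, 879 (1993).

[6] A. C. D. van Enter, R. Fernández, and R. Kotecký, Pathological behavior of renormalization-group maps at high fields and above the transition temperature, J. Stat. Phys. **79**, 969 (1995).

[7] H. Nishimori, Internal energy, specific heat and correlation function of the bond-random Ising model, Prog. Theor. Phys. **66**, 1169 (1981).

[8] P. Rebeschini and R. van Handel, Phase transitions in nonlinear filtering, arXiv:1401.6450.

[9] A. Nahum and J. L. Jacobsen, Bayesian critical points in classical lattice models, arXiv:2504.01264.

[10] S. Vatedka, N. Kashyap, and A. Thangaraj, Secure compute-and-forward in a bidirectional relay, arXiv:1206.3392.

[11] E. Dennis, A. Kitaev, A. Landahl, and J. Preskill, Topological quantum memory, J. Math. Phys. **43**, 4452 (2002).

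[12] T. M. Stace, S. D. Barrett, and A. C. Doherty, Thresholds for topological codes in the presence of loss, Phys. Rev. Lett. **102**, 200501 (2009).

[13] C. Stahl, B. Placke, V. Khemani, and Y. Li, Slow mixing and emergent one-form symmetries in three-dimensional $\mathbb Z_2$ gauge theory, arXiv:2601.06010.

[14] R. Thorngren, Perturbatively stable self-correcting classical memory from gauge averaging, arXiv:2607.20605.

[15] R. G. Edwards and A. D. Sokal, Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm, Phys. Rev. D **38**, 2009 (1988).

[16] I. Daubechies, *Ten Lectures on Wavelets* (SIAM, 1992).

[17] A. E. Ingham, A note on Fourier transforms, J. London Math. Soc. **9**, 29 (1934).

[18] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014).

[19] J. Fröhlich, R. Israel, E. H. Lieb, and B. Simon, Phase transitions and reflection positivity. I, Commun. Math. Phys. **62**, 1 (1978).
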